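# Balancing algorithms for online learning with kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel learner that keeps $B$ support vectors can achieve regret $O(U\sqrt T+UT/\sqrt B)$ against competitors of norm at most $U$. We show that, when support vectors are discarded by vector balancing, the factor $U$ in the second term can be replaced by much smaller quantities. For Hölder kernels on bounded domains, a randomized algorithm has $O(\sqrt T)$ regret against all $\ell_1$-bounded kernel expansions with a budget of order $\sqrt T$ instead of $T$. It keeps the known rate on the rest of the ball. A deterministic algorithm attains the optimal trade-off between regret and memory, up to logarithmic factors in both, for every bounded kernel and every bounded closed convex class.

**Keywords:** Online learning; Kernel methods; Budget; Vector balancing

## 1. Introduction

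An online learner commits to a function $f_t$ in each of $T$ rounds and then pays a convex loss $\ell_t(f_t)$. It is judged by its regret $R_T(f)=\sum_{t=1}^T(\ell_t(f_t)-\ell_t(f))$ against competitors $f$ from a closed convex class $\mathcal F$. Suppose that the losses are Lipschitz and $\mathcal F$ is the ball of radius $U$ in a reproducing kernel Hilbert space (RKHS). Gradient descent then has regret $O(U\sqrt T)$ (Zinkevich, 2003), but it may add a support vector (SV) in every round. A budget algorithm keeps only $B$ of them.

He and Kwok (2014) gave two such algorithms. With $B$ SVs on average, their Theorem 2 bounds the expected regret by

$$O\big(U\sqrt T+UT/\sqrt B\big).\tag{1}$$

Their Theorem 3 states $O(\sqrt T)$ regret with $B=O(\sqrt T)$, for an algorithm whose coefficients are at most $U/B$ in magnitude. That statement cannot hold over the ball, where (1) is optimal in the worst case (Li & Liao, 2022; see also Proposition 2).

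To our knowledge, (1) has remained the best guarantee for general kernels and Lipschitz losses. This is so even against the class $\mathcal F_1$ of expansions whose coefficients have $\ell_1$-norm at most $U$, which contains the iterates of the second algorithm. Under (1), regret $O(\sqrt T)$ takes a budget of order $T$.

We go below (1) by reweighting the surviving SVs so that they compensate for the discarded ones. This leads to two algorithms.

- The first is randomized. Given a polytope $\mathcal P$ in the ball that contains $0$ and has Gaussian width $w(\mathcal P)$, its expected regret against every $f$ in the ball is
$$O\big(U\sqrt T+w(\mathcal P)\,T/B+\operatorname{dist}(f,\mathcal P)\,T/\sqrt B\big).$$
The choice $\mathcal P=\{0\}$ gives (1). For Gaussian and Laplace kernels on a bounded subset of $\mathbb R^d$, another choice gives $O(\sqrt T)$ regret against $\mathcal F_1$ with $B=O(\sqrt{dT})$.
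- The second is deterministic. For any kernel and any $\mathcal F$, its regret exceeds the unbudgeted minimax regret by about $T\epsilon_B$, where $\epsilon_B$ is a volume parameter of $\mathcal F$. A lower bound matches this for each kernel and each class, up to logarithmic factors.

Our bounds concern regret and storage. We do not claim the $O(B)$ running time of He and Kwok's algorithms.

Section 2 fixes the setting. Section 3 develops the two algorithms and the lower bound, and Section 4 relates them to earlier work. Section 5 works out examples, and Section 6 concludes.

## 2. Basic algorithm with lazy projection

Let $\kappa$ be a kernel on $\mathcal X$ with $\kappa(x,x)\le1$, RKHS $\mathcal H$ and feature map $\phi$. Write $\phi_t=\phi(x_t)$ and $\mathcal B_U=\{f\in\mathcal H:\|f\|\le U\}$. Let $\mathcal F_1$ be the closed convex hull of $\{\pm U\phi(x):x\in\mathcal X\}$. We assume $T\ge2$, and $C$ denotes absolute constants.

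The losses are $\ell_t(f)=c_t(f(x_t))$, where $c_t$ is convex and $L$-Lipschitz. Both $x_t$ and $c_t$ may depend on earlier rounds. A subgradient at $f_t$ has the form $g_t=a_t\phi_t$ with $|a_t|\le L$, and

$$R_T(f)\le\sum_t\langle g_t,f_t-f\rangle.$$

The Gaussian width of a finite-dimensional set $\mathcal P$ is $w(\mathcal P)=\mathbf E\sup_{p\in\mathcal P}\langle Z,p\rangle$, with $Z$ standard Gaussian on the span of $\mathcal P$. For other sets, take the supremum over finite subsets.

For a nonempty bounded closed convex set $\mathcal F$ and a stepsize $\eta>0$, put

$$\Phi_{\mathcal F,\eta}(\theta)=\max_{f\in\mathcal F}\Big\{\langle f,\theta\rangle-\frac{\|f\|^2}{2\eta}\Big\}.$$

This function is convex. Its gradient is the projection $\Pi_{\mathcal F}(\eta\theta)$, which is $\eta$-Lipschitz in $\theta$. Dual averaging (Nesterov, 2009) plays $f_t=\Pi_{\mathcal F}(\eta\theta_t)$ with $\theta_t=-\sum_{s<t}g_s$.

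## 3. Balancing strategies for online learning with budget

Under a budget, the learner stores a list $\theta_t=\sum_{i\in S_t}\alpha_i\phi_i$ with $|S_t|\le B$ and $S_{t+1}\subseteq S_t\cup\{t\}$. Terms with zero coefficient are deleted at once. The updates are

$$\theta_1=0,\qquad\theta_{t+\frac12}=\theta_t-g_t,\qquad\theta_{t+1}=\theta_{t+\frac12}+e_t,$$

where $e_t$ is the change made to meet the budget.

**Proposition 1.** *Let $\Phi$ have an $\eta$-Lipschitz gradient, and let $\Phi^*(f)=\sup_\theta\{\langle f,\theta\rangle-\Phi(\theta)\}$. For every $f$,*

$$\sum_t\langle g_t,\nabla\Phi(\theta_t)-f\rangle\le\Phi(0)+\Phi^*(f)+\frac{\eta L^2T}2+\sum_t\Big[\Phi(\theta_{t+1})-\Phi(\theta_{t+\frac12})-\langle f,e_t\rangle\Big].\tag{2}$$

**Proof.** Smoothness gives $\langle g_t,\nabla\Phi(\theta_t)\rangle\le\Phi(\theta_t)-\Phi(\theta_{t+\frac12})+\eta L^2/2$. Sum over $t$. Then use $-\Phi(\theta_{T+1})\le\Phi^*(f)-\langle f,\theta_{T+1}\rangle$ and $\theta_{T+1}=\sum_t(e_t-g_t)$. □

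For $\Phi=\Phi_{\mathcal F,\eta}$ and $f\in\mathcal F$, we have $\Phi(0)+\Phi^*(f)\le\|f\|^2/(2\eta)$. Bounding the last sum in (2) through $\|e_t\|^2$ leads to (1). The next two subsections use the directions of the errors as well.

### 3.1. Online Learning with Brownian Discarding (OLBD)

Suppose that the list has $B+1$ terms, with coefficient vector $\boldsymbol\alpha$, sign vector $\mathbf s$ and Gram matrix $\mathbf K$. Set

$$\mathbf M=\mathbf K+\mathbf I,\qquad\boldsymbol\Sigma=\mathbf M^{-1}-\frac{\mathbf M^{-1}\mathbf s\mathbf s^\top\mathbf M^{-1}}{\mathbf s^\top\mathbf M^{-1}\mathbf s}.$$

The *walk* moves $\boldsymbol\alpha$ as a Brownian motion with covariance $\boldsymbol\Sigma$ per unit time, and stops when a coefficient first reaches zero.

**Lemma 1.** *Append a bounded number of terms, possibly adaptively, to an empty list, and run the walk whenever the list has $B+1$ terms. Suppose that the absolute values of the appended coefficients sum to at most $\mu$. Then:*

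(i) *during each walk, $\theta=\sum_i\alpha_i\phi_i$ is a bounded martingale whose covariance per unit time is $\preceq I$ and has rank at most $B$;*

(ii) *the expected total duration of the walks is at most $33\mu^2/B^2$.*

**Proof.** (i) We have $\boldsymbol\Sigma=\mathbf M^{-1/2}\mathbf P\mathbf M^{-1/2}$, where $\mathbf P$ projects orthogonally onto $(\mathbf M^{-1/2}\mathbf s)^\perp$. Hence $0\preceq\boldsymbol\Sigma\preceq\mathbf M^{-1}$, the rank of $\boldsymbol\Sigma$ is $B$, and $\boldsymbol\Sigma\mathbf s=0$. No sign changes during a walk, so the walk preserves $\sum_i|\alpha_i|=\mathbf s^\top\boldsymbol\alpha$. This sum therefore never exceeds $\mu$.

Let $X\mathbf u=\sum_iu_i\phi_i$, so that $X^*X=\mathbf K$. The covariance of $\theta$ per unit time is

$$X\boldsymbol\Sigma X^*\preceq X(X^*X+\mathbf I)^{-1}X^*\preceq I.$$

(ii) If $\mathbf s^\top\mathbf u=0$, then $\boldsymbol\Sigma\mathbf M\mathbf u=\mathbf u$. The Cauchy–Schwarz inequality for $\boldsymbol\Sigma$ then gives $u_i^2\le\Sigma_{ii}\,\mathbf u^\top\mathbf M\mathbf u$. Take $u_i=s_i$, $u_j=-s_j$ for one $j\ne i$, and all other entries zero. Then $\mathbf u^\top\mathbf M\mathbf u\le4+2$, so $\Sigma_{ii}\ge1/6$ for every $i$.

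Put $\tau=\mu/(B+1)$ and $\Psi=\sum_i\tau(1-\mathrm e^{-|\alpha_i|/\tau})\ge0$. By Itô's formula and Jensen's inequality, the drift of $\Psi$ during a walk is

$$-\frac1{2\tau}\sum_i\Sigma_{ii}\,\mathrm e^{-|\alpha_i|/\tau}\le-\frac{B+1}{12\,\mathrm e\,\tau}.$$

Apply optional stopping at bounded times and pass to the limit. Each walk ends almost surely, and it lowers $\mathbf E\Psi$ by at least $(B+1)/(12\mathrm e\tau)$ times its expected duration. The appended terms raise $\Psi$ by at most $\mu$ in total. So the expected total duration is at most $12\mathrm e\mu^2/(B+1)^2\le33\mu^2/B^2$. □

Fix a polytope $\mathcal P$, the convex hull of finitely many functions, with $0\in\mathcal P\subseteq\mathcal B_U$. Let $w=w(\mathcal P)$, and let $Z$ be standard Gaussian on the span of $\mathcal P$. Algorithm 1 carries $B$ SVs and one scalar from round to round.

> **Algorithm 1** Online learning with Brownian discarding (OLBD).
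>
> **Input:** $\eta=U/(L\sqrt T)$, $\ \eta'=1/\big(L\sqrt{T+33T^2/B}\big)$, $\ \sigma=4LT/B$.
>
> **Initialize:** $\theta_1=0$, $\rho_1=0$.
>
> **For** $t=1,\dots,T$:
> 1. Set $p_t=\mathbf E_Z\,\Pi_{\mathcal P}(\eta(\theta_t+\sigma Z))$ and $h_t=\Pi_{\mathcal B_1}(\eta'\theta_t)$.
> 2. Play $f_t=p_t+\rho_th_t$ and compute $g_t$.
> 3. Set $\rho_{t+1}=\Pi_{[0,U]}(\rho_t-\eta\langle g_t,h_t\rangle)$.
> 4. Append $-g_t$ to the list. If it has $B+1$ terms, run the walk.

Write a competitor $f\in\mathcal B_U$ as $p+\rho h$, where $p\in\mathcal P$, $\|h\|\le1$ and $\rho=\operatorname{dist}(f,\mathcal P)\le U$. Then

$$\langle g_t,f_t-f\rangle=\langle g_t,p_t-p\rangle+\rho\langle g_t,h_t-h\rangle+(\rho_t-\rho)\langle g_t,h_t\rangle.\tag{3}$$

We bound the three terms in turn, using Lemma 1 with $\mu=LT$. By that lemma, $e_t$ has mean zero given everything that precedes the walk in round $t$.

For the first term, let $\Phi(\theta)=\mathbf E_Z\Phi_{\mathcal P,\eta}(\theta+\sigma Z)$. This is an infinitely differentiable convex function of the projection of $\theta$ onto the span of $\mathcal P$. Its gradient is $\eta$-Lipschitz, and $\nabla\Phi(\theta_t)=p_t$. Also, $\Phi(0)\le\sigma w$ and $\Phi^*(p)\le U^2/(2\eta)$. Gaussian integration by parts gives, for every $\theta$,

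$$\operatorname{tr}\nabla^2\Phi(\theta)=\frac1\sigma\mathbf E_Z\big\langle Z,\Pi_{\mathcal P}(\eta(\theta+\sigma Z))\big\rangle\le\frac w\sigma.$$

Since $\nabla^2\Phi\succeq0$, Itô's formula and Lemma 1(i) bound the drift of $\Phi(\theta)$ during a walk by $w/(2\sigma)$. Thus (2) and Lemma 1(ii) yield

$$\mathbf E\sum_t\langle g_t,p_t-p\rangle\le UL\sqrt T+\sigma w+\frac w{2\sigma}\cdot\frac{33L^2T^2}{B^2}\le UL\sqrt T+\frac{9LwT}B.\tag{4}$$

For the second term, apply (2) to $\Phi_{\mathcal B_1,\eta'}$. By smoothness, the $t$th bracket has expectation at most $\eta'\mathbf E\|e_t\|^2/2$. The covariance in Lemma 1(i) has trace at most $B$, so $\sum_t\mathbf E\|e_t\|^2\le33L^2T^2/B$. Hence

$$\mathbf E\sum_t\langle g_t,h_t-h\rangle\le\frac1{2\eta'}+\frac{\eta'L^2}2\Big(T+\frac{33T^2}B\Big)\le L\sqrt T+\frac{6LT}{\sqrt B}.\tag{5}$$

The third term is the regret of scalar gradient descent on $[0,U]$, with gradients bounded by $L$. It sums to at most $U^2/(2\eta)+\eta L^2T/2=UL\sqrt T$. Inserting this, (4) and (5) into (3) proves our first result.

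**Theorem 1.** *For every kernel, every $B\ge1$ and every fixed $f\in\mathcal B_U$, OLBD satisfies*

$$\mathbf E[R_T(f)]\le L\Big(3U\sqrt T+9\,w(\mathcal P)\frac TB+6\operatorname{dist}(f,\mathcal P)\frac T{\sqrt B}\Big).$$

Whenever $w(\mathcal P)\le U\sqrt B$, this implies (1) on the whole ball. The same run does much better on competitors near a narrow $\mathcal P$.

**Corollary 1.** *Let $\mathcal X$ lie in a ball of radius $R$ in $\mathbb R^d$, and suppose that $\|\phi(x)-\phi(x')\|\le\|x-x'\|^\nu$ for some $\nu\in(0,1]$. Put $d_*=d(\ln(2+R)+1/\nu)$.*

(i) *For a suitable $\mathcal P$, OLBD satisfies, for every $f\in\mathcal F_1$,*
$$\mathbf E[R_T(f)]\le4UL\sqrt T+CUL\sqrt{d_*}\,\frac TB.$$
*In particular, $B=\lceil\sqrt{d_*T}\rceil$ gives regret $O(UL\sqrt T)$.*

(ii) *The same bound is attained with predictors that are kernel expansions of at most $2B$ terms.*

**Proof.** (i) For $r\le1$, the set $\phi(\mathcal X)$ contains an $r$-net of size at most $(1+2Rr^{-1/\nu})^d$. Dudley's entropy integral (Vershynin, 2018) therefore gives $w(\mathcal F_1)\le CU\sqrt{d_*}$. Let $\mathcal P$ be the convex hull of $\pm U\phi(z)$, with $\phi(z)$ ranging over such a net for $r=1/(6\sqrt T)$. Then $w(\mathcal P)\le w(\mathcal F_1)$, and $\operatorname{dist}(f,\mathcal P)\le U/(6\sqrt T)$ on $\mathcal F_1$. Apply Theorem 1.

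(ii) The function $p_t$ is a finite expansion whose coefficients have $\ell_1$-norm at most $U$. Pass its terms through the procedure of Lemma 1, with fresh randomness independent of $x_t$. The result $\hat p_t$ has at most $B$ terms. By that lemma and the Itô isometry, $\mathbf E(\hat p_t(x_t)-p_t(x_t))^2\le33U^2/B^2$. Play $\hat p_t+\rho_th_t$, and compute $g_t$ at $f_t$ as before. The expected loss grows by at most $6ULT/B$. □

After rescaling the inputs, the Gaussian kernel has $\nu=1$ and the Laplace kernel has $\nu=1/2$. If $T$ is unknown, restarting at powers of two gives regret $O(UL\sqrt T)$ with a budget of $O(\sqrt{d_*t})$ at time $t$.

### 3.2. Online Learning with Partial Coloring (OLPC)

Gaussian width can be infinite, and it does not always give the best rate. Now let $\mathcal F\subseteq\mathcal B_U$ be any closed convex class with more than one element. For $\mathbf z\in\mathcal X^k$, let $\mathcal F_{\mathbf z}=\{(f(z_1),\dots,f(z_k)):f\in\mathcal F\}$, a compact convex subset of $\mathbb R^k$. Define

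$$v_k=\sup_{\mathbf z\in\mathcal X^k}\operatorname{vol}(\mathcal F_{\mathbf z})^{1/k},\qquad\epsilon_n=\sup_{k\ge1}2^{-n/k}v_k.\tag{6}$$

Thus $\epsilon_n>0$ is the least number such that $\operatorname{vol}(\mathcal F_{\mathbf z})\le2^n\epsilon_n^k$ for all $k$ and $\mathbf z$. Section 5 shows that $\epsilon_n\le3U/\sqrt n$ always.

We use three published results.

- **(A)** Every compact convex $A\subset\mathbb R^k$ has $\operatorname{vol}(A-A)\le4^k\operatorname{vol}(A)$ (Rogers & Shephard, 1957).
- **(B)** A symmetric convex body $A\subset\mathbb R^n$ and its polar satisfy $\operatorname{vol}(A)\operatorname{vol}(A^\circ)\ge\pi^n/n!$ (Kuperberg, 2008).
- **(C)** There is an absolute constant $C_0$ with the following property. Let $D\subseteq\mathbb R^n$ be symmetric and convex with standard Gaussian measure at least $\mathrm e^{-4n}$, and let $H$ be a subspace of dimension at least $3n/4$. Then some $\mathbf u\in C_0D\cap H\cap[-1,1]^n$ has at least $n/2$ entries in $\{\pm1\}$ (Reis & Rothvoss, 2020, Theorem 6).

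Adding one edge of a cube at a time shows that, for compact convex $A\subset\mathbb R^n$,

$$\operatorname{vol}(A+[-r,r]^n)=\sum_{I\subseteq\{1,\dots,n\}}(2r)^{n-|I|}\operatorname{vol}(P_IA).\tag{7}$$

Here $P_I$ is the coordinate projection, and $\operatorname{vol}(P_\emptyset A)=1$.

**Lemma 2.** *Let $n\ge4$, $z_1,\dots,z_n\in\mathcal X$ and $|\alpha_1|,\dots,|\alpha_n|\le\tau$. There is a vector $\mathbf u$ such that*

$$\mathbf u\in[-1,1]^n,\qquad\sum_i|\alpha_i|u_i=0,\qquad|\{i:u_i=-1\}|\ge n/4,\tag{8}$$

*and $\big|\sum_iu_i\alpha_i\phi(z_i)\big|_{\mathcal F}\le4C_0\tau n\epsilon_n$, where $|e|_{\mathcal F}=\sup_{f,f'\in\mathcal F}\langle f-f',e\rangle$.*

**Proof.** Let $Q=[-\frac12,\frac12]^n$ and

$$A=\Big\{\Big(\frac{\alpha_i(f(z_i)-f'(z_i))}{4\tau\epsilon_n}\Big)_{i\le n}:f,f'\in\mathcal F\Big\}.$$

By (A) and (6), every $P_IA$ has volume at most $2^n$. So $\operatorname{vol}(A+Q)\le4^n$ by (7). By (B), the body

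$$D=n(A+Q)^\circ=\Big\{\mathbf u:\max_{\mathbf a\in A}\mathbf a^\top\mathbf u+\tfrac12\|\mathbf u\|_1\le n\Big\}$$

has volume at least $(\pi/4)^n$. The set $D+Q$ lies in the $\ell_1$-ball of radius $5n/2$, whose volume is at most $(5\mathrm e)^n$.

By symmetry and the Brunn–Minkowski inequality, $\operatorname{vol}(D\cap(\mathbf y+Q))$ is largest at $\mathbf y=0$. Its integral over $\mathbf y\in D+Q$ equals $\operatorname{vol}(D)$. Therefore $\operatorname{vol}(D\cap Q)\ge(\pi/(20\mathrm e))^n$. The Gaussian density on $Q$ is at least $(2\pi)^{-n/2}\mathrm e^{-n/8}$, so $D$ has Gaussian measure at least $\mathrm e^{-4n}$.

Apply (C) with $H=\{\mathbf u:\sum_i|\alpha_i|u_i=0\}$. One of $\pm\mathbf u$ satisfies (8), and $\max_{\mathbf a\in A}\mathbf a^\top\mathbf u\le C_0n$ is the stated bound. □

Say that an SV is on level $0$ if $|\alpha_i|\le L$, and on level $j\ge1$ if $2^{j-1}L<|\alpha_i|\le2^jL$. Algorithm 2 balances SVs of the same level.

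> **Algorithm 2** Online learning with partial coloring (OLPC).
>
> **Input:** integers $n\ge4$ and $J\ge0$; $\ m=\min\{T,2^Jn\}$; $\ \eta=U/(L\sqrt m)$.
>
> **For** $t=1,\dots,T$:
> 1. If $m$ divides $t-1$, start a new epoch with an empty list.
> 2. Play $f_t=\Pi_{\mathcal F}(\eta\theta_t)$ and append $-g_t$ to the list.
> 3. While some level holds at least $n$ SVs, *reduce* it. That is, take $n$ of these SVs, choose $\mathbf u$ to minimize $|\sum_iu_i\alpha_i\phi_i|_{\mathcal F}$ subject to (8), and replace each $\alpha_i$ by $(1+u_i)\alpha_i$.

A reduction deletes at least $n/4$ SVs and preserves $\sum_i|\alpha_i|$. This sum is thus at most $mL$, so fewer than $n$ SVs lie above level $J$. Every round ends with at most $(J+2)(n-1)$ SVs.

Next, consider an epoch of $m'\le m$ rounds, and let $N_j$ count its reductions on level $j$. Counting deletions gives $N_0\le4m'/n$. For $j\ge1$, put $\Psi_j=\sum_i\min\{|\alpha_i|,2^{j-1}L\}$. This quantity changes as follows.

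- Appending a term raises $\Psi_j$ by at most $L$.
- A reduction below level $j$ does not raise it. The affected terms contributed their full $\ell_1$-mass, and that mass is preserved.
- A reduction on level $j$ or above lowers it by at least $2^{j-1}Ln/4$. Every affected term contributed the maximum $2^{j-1}L$, and at least $n/4$ of them vanish.

Hence $N_j\le8m'/(2^jn)$ for all $j$. By Lemma 2, the errors of the epoch satisfy

$$\sum_t|e_t|_{\mathcal F}\le\sum_{j=0}^JN_j\cdot4C_02^jLn\epsilon_n\le32C_0(J+1)Lm'\epsilon_n.\tag{9}$$

For $\Phi=\Phi_{\mathcal F,\eta}$ and $f\in\mathcal F$, convexity bounds the $t$th bracket in (2) by $\langle\nabla\Phi(\theta_{t+1})-f,e_t\rangle\le|e_t|_{\mathcal F}$. The regret of the epoch is therefore at most $U^2/(2\eta)+\eta L^2m'/2$ plus (9). Summing over at most $2T/m$ epochs gives part (i) of Theorem 2 below.

The projection can also be replaced by the minimax strategy. With $g$ ranging over $\{a\phi(x):|a|\le L,\ x\in\mathcal X\}$, define

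$$\Phi_{T+1}(\theta)=\max_{h\in\mathcal F}\langle h,\theta\rangle,\qquad\Phi_t(\theta)=\min_{h\in\mathcal F}\sup_g\{\langle g,h\rangle+\Phi_{t+1}(\theta-g)\}.\tag{10}$$

The minimum exists by weak compactness. The number $V_T=\Phi_1(0)$ is the minimax regret of learners that play in $\mathcal F$ and have no budget. Backward induction gives $\Phi_t(\theta+e)\le\Phi_t(\theta)+\max_{h\in\mathcal F}\langle h,e\rangle$.

Suppose that there is one epoch and that $f_t$ attains the minimum in (10) at $\theta_t$. Then $\Delta_t=\Phi_t(\theta_t)-\langle f,\theta_t\rangle$ obeys

$$\Delta_{t+1}\le\Delta_t-\langle g_t,f_t-f\rangle+|e_t|_{\mathcal F},\qquad\Delta_1=V_T,\qquad\Delta_{T+1}\ge0.$$

Summing and using (9) gives part (ii).

**Theorem 2.** *OLPC stores at most $B=(J+2)n$ SVs. For every sequence of examples and every $f\in\mathcal F$:*

(i) *its regret satisfies*
$$R_T(f)\le\frac{3ULT}{2\sqrt m}+32C_0(J+1)LT\epsilon_n;$$

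(ii) *with $J=\lceil\log_2T\rceil$ and $f_t$ chosen by (10),*
$$R_T(f)\le V_T+CLT\epsilon_n\log T.$$

With $J=0$, part (i) recovers (1). With $J=\lceil\log_2T\rceil$, it gives $O(UL\sqrt T+LT\epsilon_n\log T)$. The algorithm does not need to know $\epsilon_n$.

### 3.3. Discussion

We now show that $\epsilon_n$ is the right parameter. A real coefficient can encode unlimited information, so the lower bound counts bits. A *$b$-bit learner* is one whose $f_t$ is determined by $t$, a random seed independent of the data, a set of past inputs, and $b$ further bits. The set may have any size, and $f_t$ may be any function on $\mathcal X$.

**Theorem 3.** *For every kernel, every $\mathcal F$ and every $b$-bit learner, there are an $f\in\mathcal F$ and a fixed sequence with absolute losses such that $\mathbf E[R_T(f)]\ge LT\epsilon_b/22$.*

**Proof.** Take $\mathbf z\in\mathcal X^k$ with $V=\operatorname{vol}(\mathcal F_{\mathbf z})>0$. Draw $\mathbf y$ uniformly from $\mathcal F_{\mathbf z}$, and draw $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,k\}$. Set $x_t=z_{i_t}$ and $c_t(q)=L|q-y_{i_t}|$. Some $f\in\mathcal F$ has zero loss.

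Fix $t$ and the seed. The vector $(f_t(z_i))_{i\le k}$ lies in a fixed set of at most $2^{k+b}$ points. Let $k\delta$ be the $\ell_1$-distance from $\mathbf y$ to this set. An $\ell_1$-ball of radius $kr$ has volume at most $(2\mathrm er)^k$. So

$$\Pr[\delta\le r]\le(r/r_0)^k,\qquad r_0=\frac{2^{-b/k}V^{1/k}}{4\mathrm e},$$

and hence $\mathbf E\delta\ge r_0/2$. Since $i_t$ is independent of $(f_t,\mathbf y)$, the expected loss in round $t$ is at least $Lr_0/2$. As $8\mathrm e<22$, we can choose $k$ and $\mathbf z$ with $r_0/2\ge\epsilon_b/22$. Averaging yields a fixed sequence. □

To compare this with Theorem 2(ii), round the coefficients of OLPC toward zero, to multiples of $L/(BT)$, after every round. This raises neither the $\ell_1$-mass, nor any $\Psi_j$, nor the number of SVs. It adds at most $2UL$ to $\sum_t|e_t|_{\mathcal F}$. Given the set of stored inputs, the list then takes $O(B\log(BT))$ bits.

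Let $\mathcal R_T(b)$ be the minimax expected regret of $b$-bit learners that play in $\mathcal F$. Randomization does not help against linear losses, so $\mathcal R_T(b)\ge V_T$. For $4\le n\le T$ and $b\ge Cn\log^2T$, we conclude that

$$\max\{V_T,\ LT\epsilon_b/22\}\le\mathcal R_T(b)\le V_T+2UL+CLT\epsilon_n\log T.\tag{11}$$

Finally, projecting onto a set other than a ball can move $f_t$ out of the span of the stored SVs. The next proposition shows that a learner of bounded norm needs this freedom.

**Proposition 2.** *For all $B$ and $T$, there are a kernel with $w(\mathcal F_1)\le U\sqrt{2\ln(2T+2)}$, a sequence of examples and an $f\in\mathcal F_1$ with the following property. If each $f_t\in\mathcal B_U$ is spanned by $k_t$ past inputs, where $\mathbf Ek_t\le B$, then $\mathbf E[R_T(f)]\ge ULT/(4\sqrt{B+1})$.*

**Proof.** Let $\xi_0,\dots,\xi_T$ be orthonormal and $a=(B+1)^{-1/2}$. On $\mathcal X=\{z,x_1,\dots,x_T\}$, put $\phi(z)=\xi_0$ and $\phi(x_t)=a\xi_0+a\sqrt B\,\xi_t$. The width bound is the usual bound on a maximum of $2T+2$ Gaussians. Take $c_t(q)=-Lq$ and $f=U\phi(z)$, so that $f(x_t)=aU$.

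If $k_t\ge1$ and the coefficients of $f_t$ sum to $s$, then $U^2\ge\|f_t\|^2\ge a^2s^2(1+B/k_t)$. Thus $f_t(x_t)=a^2s\le aU\sqrt{k_t/(k_t+B)}$, which also holds for $k_t=0$. By concavity, $\mathbf Ef_t(x_t)\le aU/\sqrt2$. The claim follows since $1-1/\sqrt2>1/4$. □

## 4. Related work

The closest work is He and Kwok (2014), from which we take the idea of an unbiased discarding error. There are three main differences.

(i) They discard a uniformly random SV, whereas our reweighting depends on the kernel.

(ii) Their analysis measures the error only by $\|e_t\|^2$.

(iii) The proof of their Theorem 3 replaces the projection by a shrinkage of the coefficients, which can increase the distance to the competitor. By Proposition 2, that algorithm has regret $\Omega(T^{3/4})$ when $B=O(\sqrt T)$, even against $\mathcal F_1$. Corollary 1 reaches the stated rate on $\mathcal F_1$ with a different algorithm.

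Bounds of order (1) also hold for BOGD (Zhao et al., 2012) and for random features (Lu et al., 2016). Data-dependent refinements (Li & Liao, 2023a, 2024) reduce to (1) in the worst case. When the eigenvalues of the Gram matrix decay like $i^{-p}$, selection by approximate linear dependence preserves $O(\sqrt T)$ regret with $O(T^{2/p})$ SVs (Li & Liao, 2023b). Second-order methods (Calandriello et al., 2017; Jézéquel et al., 2019) exploit curvature of the loss, which we do not assume.

Our tools come largely from discrepancy theory. Brownian motion stopped at coordinate constraints is due to Lovett and Meka (2015). Covariances of the form $(\mathbf K+\mathbf I)^{-1}$ occur in the Gram–Schmidt walk (Bansal et al., 2018; Harshaw et al., 2024). Lemma 2 is a version of the known principle that volume governs partial colorings (Dadush et al., 2018, 2022). The levels of OLPC follow the merge-and-reduce method, as used by Karnin and Liberty (2019). Balancing has also been used to compress kernel sums (Phillips & Tai, 2020; Dwivedi & Mackey, 2021), and the rate in (13) below is that of Phillips and Tai. These works bound approximation error rather than regret.

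On the learning side, we use Gaussian smoothing as in Abernethy et al. (2014), and we learn scale and direction separately as in Cutkosky and Orabona (2018). The proof of Theorem 3 is a classical volume argument from quantization. The contributions here are the discarding rule with its duration bound (Lemma 1), the regret bounds, and the characterization (11).

## 5. Examples

We estimate $\epsilon_n$ for specific classes. Let $\mathbf K$ be the Gram matrix of $\mathbf z\in\mathcal X^k$, and let $P$ project onto the span of the $\phi(z_i)$. If $\mathbf K$ is singular, then $\mathcal F_{\mathbf z}$ has volume zero. Otherwise,

$$\operatorname{vol}(\mathcal F_{\mathbf z})=\sqrt{\det\mathbf K}\,\operatorname{vol}(P\mathcal F),\qquad\det\mathbf K\le1.\tag{12}$$

The unit ball of $\mathbb R^k$ has volume $\omega_k$ with $2/\sqrt k\le\omega_k^{1/k}\le\sqrt{2\pi\mathrm e/k}$. Also, $\sup_k2^{-n/k}k^{-s}\le(s/(\mathrm e\,n\ln2))^s$ for $s>0$.

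### 5.1. Balls

By (12), every $\mathcal F\subseteq\mathcal B_U$ has $v_k\le U\sqrt{2\pi\mathrm e/k}$, and hence $\epsilon_n\le3U/\sqrt n$.

Suppose further that every $k$-point Gram matrix has eigenvalues $\lambda_i\le\Lambda k\,i^{-p}$, with $p>1$. Then $(\det\mathbf K)^{1/k}\le\Lambda\mathrm e^pk^{1-p}$, so $\epsilon_n=O(Un^{-p/2})$. OLPC therefore has $O(\sqrt T)$ regret over the whole ball with $\tilde O(T^{1/p})$ SVs, and its predictors lie in their span. The $T^{2/p}$ bound quoted in Section 4 assumes this decay only for $k=T$.

### 5.2. Bounded expansions on all of $\mathbb R^d$

Urysohn's inequality says that $(\operatorname{vol}(A)/\omega_k)^{1/k}\le w(A)/\mathbf E\|Z\|$ for a convex body $A\subset\mathbb R^k$. Since $\mathbf E\|Z\|\ge\sqrt{2k/\pi}$, (12) gives $v_k\le6w(\mathcal F)/k$ for every class. We use this to treat $\mathcal F_1$ on unbounded domains, where its width may be infinite.

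**Proposition 3.** *Let $\mathcal X=\mathbb R^d$ and $\kappa(x,x')=\varphi(\|x-x'\|)$, where $\varphi$ is nonincreasing, $\varphi(0)=1$ and $\varphi(r)\to0$ as $r\to\infty$. Then $\epsilon_n(\mathcal B_U)\ge U/\sqrt n$, whereas*

$$\frac Un\le\epsilon_n(\mathcal F_1)\le\frac{CU\sqrt{d\ln(n+1)}}n.\tag{13}$$

**Proof.** Choose $n$ points far apart, so that $\det\mathbf K\to1$. Then (12) gives $v_n(\mathcal B_U)\ge2U/\sqrt n$. The set $(\mathcal F_1)_{\mathbf z}$ contains the image of the unit $\ell_1$-ball under $U\mathbf K$, so $v_n(\mathcal F_1)\ge2U/n$. Both lower bounds follow from $\epsilon_n\ge v_n/2$.

For the upper bound, fix $\mathbf z\in\mathcal X^k$. For $1\le i,j\le k$, whether $\kappa(x,z_i)\ge j/k$ is determined by the sign (positive, zero or negative) of an affine function of $(x,\|x\|^2)\in\mathbb R^{d+1}$. These $k^2$ functions have $N\le(2k^2+1)^{d+1}$ sign patterns. Pick one $x$ for each pattern that occurs, and let $\mathcal P$ be the convex hull of the corresponding $\pm U\phi(x)$. Then

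$$(\mathcal F_1)_{\mathbf z}\subseteq\mathcal P_{\mathbf z}+[-U/k,U/k]^k,\qquad w(\mathcal P)\le W:=U\sqrt{2\ln(2N)}.$$

Use (7), the bound $v_j(\mathcal P)\le6W/j$, the inequality $W\ge U$, and $(k/j)^j\le\mathrm e^{k/\mathrm e}$. Reading $(6W/j)^j$ as $1$ when $j=0$, we get

$$\operatorname{vol}((\mathcal F_1)_{\mathbf z})\le\sum_{j=0}^k\binom kj\Big(\frac{6W}j\Big)^j\Big(\frac{2U}k\Big)^{k-j}\le\Big(\frac{18W}k\Big)^k.$$

Thus $v_k\le CU\sqrt{d\ln(k+1)}/k$. Treating $k\le n$ and $k>n$ separately in (6) gives (13). □

The proposition covers the Gaussian, Laplace and Matérn kernels with any bandwidth. Table 1 collects the consequences of Theorems 2 and 3.

**Table 1.** Memory for $O(\sqrt T)$ regret with the kernels of Proposition 3, ignoring logarithmic factors.

| Competitors | SVs under (1) | SVs for OLPC | Bits necessary |
|---|---|---|---|
| $\mathcal B_U$ | $T$ | $T$ | $T$ |
| $\mathcal F_1$ | $T$ | $\sqrt{dT}$ | $\sqrt T$ |

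## 6. Conclusion

The term $UT/\sqrt B$ is unavoidable for the worst kernel and the worst competitor in the ball, but it can greatly overstate the cost of a budget. Brownian discarding replaces $U$ by the distance to a set of small Gaussian width. For common kernels, this gives $O(\sqrt T)$ regret with $O(\sqrt T)$ SVs against $\ell_1$-bounded expansions. Partial coloring shows that, for every kernel and convex class, the cost is $T\epsilon_B$ up to logarithmic factors in regret and memory.

Two questions remain open. One is whether the logarithms in (11) can be removed. The other is computational: the walk runs in continuous time and both algorithms optimize over a function class, so it is not known whether these rates can be reached in $O(B)$ time per round.
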